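# The cost of penalty updates and magical steps in an interior-point ℓ₁-penalty method for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior-point ℓ₁-penalty method makes two moves for which its convergence theory charges nothing. It raises the penalty parameter, and it may minimize the barrier function exactly over the elastic variables (a *magical step*). We count the primal-dual Newton steps that these moves cost on linear programs with $m$ constraints of full column rank, starting from a dual feasible point. Step lengths are arbitrary, provided that the primal and dual lengths agree and that no slack and its multiplier both grow by more than a fixed factor in one step.

For every such program, we determine the cost of raising the penalty parameter from a centred point without raising the barrier parameter $\mu$. To within a factor $O(\sqrt m)$ times a logarithm, it is the number of points needed to minimize the exact penalty function to an accuracy of order $m\mu$ for all the penalty parameters traversed. Magical steps can lower this cost at most polynomially. They can also do exponential harm. We give programs with $O(d)$ variables, constraints and bits per entry for which a barrier subproblem is solved in $O(d^3)$ Newton steps, but needs more than $2^d/36$ once a single magical step is taken at the starting point. The results concern linesearch inner iterations, not trust-region ones.

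## 1 Introduction

Consider the problem

$$\underset{x}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0\ \text{ and }\ c_{\mathcal I}(x)\ge 0, \tag{1.1}$$

with $m$ constraints in all. Its ℓ₁-penalty function is

$$\phi^{\rm P}(x;\nu)=f(x)+\nu\vartheta^{\rm P}(x),\qquad \vartheta^{\rm P}(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}c_i(x)^-,$$

where $a^-=\max(0,-a)$. Gould, Orban and Toint (2003) introduce elastic variables $s$ and minimize

$$\phi^{\rm S}(x,s;\nu)=f(x)+\nu\vartheta(x,s),\qquad \vartheta(x,s)=\sum_{i\in\mathcal E}[c_i(x)+2s_i]+\sum_{i\in\mathcal I}s_i,$$

subject to $c(x)+s\ge0$ and $s\ge0$. They do so through the barrier function

$$\phi^{\rm B}(x,s;\mu,\nu)=\phi^{\rm S}(x,s;\nu)-\mu\sum_i\log(c_i(x)+s_i)-\mu\sum_i\log s_i .$$

Between inner iterations, $\nu$ is raised if the constraints are too badly violated, while $\mu$ is never raised. Within an inner iteration, $s$ may be replaced by the minimizer of $\phi^{\rm B}$ for the current $x$. This magical step is available in closed form and can only lower $\phi^{\rm B}$.

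Neither move endangers convergence. In this paper, we ask what each of them costs. We answer for linear programs, when the inner iteration takes damped Newton steps on the primal-dual equations.

The basic estimates are collected in Section 2. In Section 3, we show that the cost of a penalty update is governed, *on every linear program*, by the size of an approximate solution path of $\phi^{\rm P}$. This size bounds the number of Newton steps from below, and a simple algorithm attains it up to a factor $O(\sqrt m)$ times a logarithm. An example with an exponentially long path is built in Section 4. We use it in Section 5 to show that one magical step can turn a polynomial inner iteration into an exponential one, even though the penalty parameter is exact and never changes. Conclusions are drawn in Section 6.

Magical steps are described by Conn, Gould and Toint (2000, §10.4.1), and are used in the penalty-barrier methods of Curtis (2012) and De Marchi and Themelis (2024). Kojima, Mizuno and Yoshise (1993) study when a "big $M$" must be enlarged during an interior-point method. Yıldırım and Wright (2002) give upper bounds for warm starts in terms of condition numbers. Square-root bounds of the kind (3.3) below were obtained for self-concordant minimization by Dvurechensky and Nesterov (2018).

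Our model for a two-sided, instance-by-instance estimate is the work of Allamigeon, Dadush, Loho, Natura and Végh (2022). They characterize the cost of *reducing $\mu$* by a straight-line complexity. The quantity that governs *raising $\nu$* is different. It is the additive approximate path size studied, for regularization paths, by Giesen, Jaggi and Laue (2012) and Mairal and Yu (2012).

The closest precursor of our examples is due to Megiddo and Shub (1989), who showed that interior trajectories started near the boundary can shadow an exponentially long simplex path. Exponential parametric paths go back to Murty (1980). The examples of Allamigeon, Benchimol, Gaubert and Joswig (2018) need data of exponential bit length, whereas ours have polynomial size. We know of no earlier two-sided estimate for a penalty update, nor of an earlier proof that a magical step can be harmful.

## 2 Newton steps and magical steps

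### 2.1 Notation and definitions

We make the following assumption throughout.

**A1** The functions $f$ and $c$ are affine, and the Jacobian of $c$ has full column rank.

Let $z=(c(x)+s,\,s)\in\mathbb R^{2m}$ be the vector of slacks and $w=(y,u)$ that of their multipliers. Capital letters $Z$, $W$ denote the corresponding diagonal matrices, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. The *products* are $p_i=z_iw_i$. Gradients are taken with respect to $(x,s)$. The Jacobian $J^{\rm S}$ of $z$ is constant and has full column rank.

A point $(x,s,w)$ is *$\pi$-feasible* if

$$z>0,\qquad w>0\qquad\text{and}\qquad (J^{\rm S})^Tw=\nabla f+\pi\nabla\vartheta. \tag{2.1}$$

We call $\pi$ its *effective penalty parameter*. The $s$-components of (2.1) say that $y_i+u_i=\pi$ for $i\in\mathcal I$ and $y_i+u_i=2\pi$ for $i\in\mathcal E$. The dual residual for a penalty parameter $\nu$ is $(\nu-\pi)\nabla\vartheta$. Thus the inner iteration that follows a penalty update has to drive $\pi$ to the new $\nu$.

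The Newton equations at a $\pi$-feasible point, for positive *targets* $(\mu,\nu)$, are

$$\Delta z=J^{\rm S}\begin{bmatrix}\Delta x\\ \Delta s\end{bmatrix},\qquad (J^{\rm S})^T\Delta w=(\nu-\pi)\nabla\vartheta,\qquad W\Delta z+Z\Delta w=\mu e-p. \tag{2.2}$$

These are equations (4.14) of Gould et al. (2003). A *Newton step* moves $(x,s)$ by $\alpha_{\rm P}(\Delta x,\Delta s)$ and $w$ by $\alpha_{\rm D}\Delta w$. Here $\alpha_{\rm P},\alpha_{\rm D}\in(0,1]$ must keep the new vectors $z^+$ and $w^+$ positive. The new point is $\pi^+$-feasible with $\pi^+=\pi+\alpha_{\rm D}(\nu-\pi)$.

A *magical step* for targets $(\mu,\nu)$ replaces $s$ by the minimizer of $\phi^{\rm B}(x,\cdot\,;\mu,\nu)$. It leaves $x$, $w$ and $\pi$ unchanged. A *run* is a finite sequence of steps of these two kinds.

Finally, let $\phi_*(\pi)=\inf_x\phi^{\rm P}(x;\pi)$. We call $x$ an *$\epsilon$-minimizer for $\pi$* if $\phi^{\rm P}(x;\pi)\le\phi_*(\pi)+\epsilon$. The function $\phi_*$ is an infimum of affine functions. Hence the values of $\pi$ for which a given $x$ is an $\epsilon$-minimizer form a closed interval.

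### 2.2 Assumptions and basic results

We shall consider runs that start from a $\nu_0$-feasible point and satisfy the following, for some integer $\Gamma\ge2$ and some $\mu_0>0$.

**A2** In each Newton step, $\alpha_{\rm P}=\alpha_{\rm D}$, and $\min(z_i^+/z_i,\ w_i^+/w_i)\le\Gamma$ for all $i$.

**A3** The barrier targets are at most $\mu_0$. The penalty targets are nondecreasing and at least $\nu_0$.

Assumption A3 holds for the outer iteration of Gould et al. (2003), however its parameters are chosen. The second part of A2 is mild. For a common step length $\alpha$, (2.2) gives

$$\frac{z_i^+}{z_i}+\frac{w_i^+}{w_i}=2+\alpha\Big(\frac{\mu}{p_i}-1\Big), \tag{2.3}$$

so it holds automatically for any method that keeps $p_i\ge\mu/\Gamma$. No merit function or particular linesearch is assumed.

Our first result is weak duality.

**Lemma 2.1.** *Suppose that $w\ge0$ satisfies the equation in (2.1), and that $(x,s)$ has $z\ge0$. Then*

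$$\phi^{\rm P}(x;\pi)\le\phi^{\rm S}(x,s;\pi)\le\phi_*(\pi)+z^Tw .$$

**Proof.** For fixed $x$, the least value of $\vartheta(x,s)$ subject to $z\ge0$ is $\vartheta^{\rm P}(x)$. This gives the first inequality. By (2.1), $\phi^{\rm S}(x,s;\pi)-z^Tw$ does not depend on $(x,s)$. It is at most $\phi^{\rm S}$ wherever $z\ge0$, and so is at most $\phi_*(\pi)$. □

The next result compares slacks and multipliers from opposite ends of a step.

**Lemma 2.2.** *Consider a Newton step with barrier target $\mu$. If $\alpha_{\rm P}\le\alpha_{\rm D}$, then $z_i^+w_i\le\mu+2p_i$ for all $i$. If $\alpha_{\rm D}\le\alpha_{\rm P}$, then $z_iw_i^+\le\mu+2p_i$ for all $i$.*

**Proof.** The last equation of (2.2) reads

$$\frac{z_i^+w_i}{\alpha_{\rm P}}+\frac{z_iw_i^+}{\alpha_{\rm D}}=\mu+\Big(\frac1{\alpha_{\rm P}}+\frac1{\alpha_{\rm D}}-1\Big)p_i .$$

Both terms on the left are positive. It remains to multiply by the smaller step length. □

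We now show that a small product cannot recover.

**Lemma 2.3.** *Suppose that a run satisfies A2–A3 and contains at most $j$ magical steps. If $p_i^0$ is the initial value of $p_i$, then throughout the run*

$$p_i\le\max(p_i^0,\,2\Gamma\mu_0)+2j\mu_0 .$$

**Proof.** Consider a Newton step. If $p_i\ge\mu$, the two positive ratios in (2.3) sum to at most 2, so $p_i^+\le p_i$. If $p_i<\mu$, then

$$z_i^+w_i+z_iw_i^+=(2-\alpha)p_i+\alpha\mu\le2\mu,$$

and A2 gives $p_i^+\le\Gamma\max(z_i^+w_i,\,z_iw_i^+)\le2\Gamma\mu$.

Now consider a magical step and one constraint, with $\kappa=1$ for an inequality and $\kappa=2$ for an equality. Its two new slacks $r'$ and $s'$ satisfy $\mu/r'+\mu/s'=\kappa\nu$, so $\min(r',s')\le2\mu/(\kappa\nu)$. Both slacks change by the same amount, which is less than $\min(r',s')$ because both were positive. Their multipliers are less than $\kappa\pi$, and $\pi\le\nu$ by A3. Hence each product rises by less than $2\mu$. □

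## 3 The cost of a penalty update

Fix $0<\nu_0<\nu_1$. The following quantity depends only on the problem, and not on any barrier function or algorithm.

**Definition 1.** *The* path size $\mathcal N(\epsilon)$ *is the least cardinality of a set that contains an $\epsilon$-minimizer for every $\pi\in[\nu_0,\nu_1]$.*

For small $\epsilon$, it equals the number of linear pieces of $\phi_*$ on $[\nu_0,\nu_1]$. These are the pieces that a parametric simplex method visits.

### 3.1 A lower bound

Our first theorem does not need A2 or A3. In particular, it allows different primal and dual step lengths.

**Theorem 3.1.** *Suppose that a run starts from a $\nu_0$-feasible point and reaches an effective penalty parameter of at least $\nu_1$. Suppose that, for some $B$, all barrier targets are at most $B$ and all points of the run satisfy $z^Tw\le2mB$. Then the run contains at least $\mathcal N(6mB)$ Newton steps.*

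**Proof.** Consider one Newton step, and suppose that $\alpha_{\rm P}\le\alpha_{\rm D}$. Lemma 2.2 gives $(z^+)^Tw\le6mB$, so $x^+$ is a $6mB$-minimizer for $\pi$ by Lemma 2.1. Since $(z^+)^Tw^+\le2mB$, it is also one for $\pi^+$. If instead $\alpha_{\rm D}\le\alpha_{\rm P}$, the same argument applies to $x$.

In either case, a single point is a $6mB$-minimizer for every parameter between $\pi$ and $\pi^+$. Magical steps do not change $\pi$, so these intervals cover $[\nu_0,\nu_1]$. □

### 3.2 A matching algorithm

We call a point *$\mu$-centred* if $\|p-\mu e\|\le0.09\mu$. The following algorithm solves two linear systems with the same matrix at each iteration.

---

**Algorithm 3.1: Raising the penalty parameter at fixed $\mu$**

**Step 0.** A $\mu$-centred, $\nu_0$-feasible point is given. Set $\pi=\nu_0$.

**Step 1.** With $D=(WZ^{-1})^{1/2}$, compute

$$q=DJ^{\rm S}\big[(J^{\rm S})^TD^2J^{\rm S}\big]^{-1}\nabla\vartheta\qquad\text{and}\qquad\delta=\min\Big(\nu_1-\pi,\ \frac{\sqrt\mu}{5\|q\|}\Big).$$

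**Step 2.** Take a full Newton step with targets $(\mu,\pi+\delta)$, and increase $\pi$ by $\delta$. Stop if $\pi=\nu_1$, and otherwise return to Step 1.

---

We have $q\ne0$, because $(DJ^{\rm S})^Tq=\nabla\vartheta\neq0$. We call a step *long* if $\delta\|q\|=\sqrt\mu/5$. Every step, except perhaps the last, is long.

**Lemma 3.2.** *Each step of Algorithm 3.1 yields a $\mu$-centred, $(\pi+\delta)$-feasible point. For a long step, the values of $\vartheta$ before and after it satisfy*

$$\delta\,(\vartheta-\vartheta^+)\ge\mu/50. \tag{3.1}$$

**Proof.** Let $h=(ZW)^{-1/2}(\mu e-p)$, so that $\|h\|\le0.09\sqrt{\mu/0.91}\le\sqrt\mu/10$. Let $\Pi$ be the orthogonal projector onto the range of $DJ^{\rm S}$. Substitution shows that (2.2) is solved by

$$D\Delta z=\Pi h-\delta q\qquad\text{and}\qquad D^{-1}\Delta w=(I-\Pi)h+\delta q .$$

Both vectors have norm at most $0.3\sqrt\mu$, so $\|\Delta Z\Delta w\|\le0.09\mu$.

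At a fraction $\alpha$ of the step, the products are

$$(1-\alpha)p+\alpha\mu e+\alpha^2\Delta Z\Delta w. \tag{3.2}$$

They are at least $0.82\mu$, so positivity is maintained. At $\alpha=1$ they differ from $\mu e$ by $\Delta Z\Delta w$, so the new point is $\mu$-centred.

Finally, $\vartheta^+-\vartheta=q^TD\Delta z=q^Th-\delta\|q\|^2$. For a long step, this gives $\delta(\vartheta^+-\vartheta)\le\mu/50-\mu/25$. □

**Theorem 3.3.** *Let $\vartheta_0$ be the initial value of $\vartheta(x,s)$, and put $R=(\nu_1-\nu_0)\vartheta_0/\mu$ and $L=\lceil\log_2(2+R)\rceil$. The number $k_*$ of steps taken by Algorithm 3.1 satisfies*

$$k_*\le1+\sqrt{50R} \tag{3.3}$$

*and, for every $\epsilon\ge3m\mu$,*

$$k_*\le1+31L\sqrt{\epsilon/\mu}\ \mathcal N(\epsilon). \tag{3.4}$$

**Proof.** Along the long steps, $\vartheta$ is positive and decreasing. Suppose that $\ell$ consecutive long steps have their parameters in an interval $I$, and reduce $\vartheta$ by $\omega$ in total. Then (3.1) and the Cauchy–Schwarz inequality give

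$$\ell\le\sqrt{50\,|I|\,\omega/\mu}. \tag{3.5}$$

Taking $I=[\nu_0,\nu_1]$ and $\omega\le\vartheta_0$ proves (3.3).

Now cover $[\nu_0,\nu_1]$ by $\mathcal N(\epsilon)$ closed subintervals, on each of which a single point is an $\epsilon$-minimizer. Let $[a,b]$ be one of them, with point $\hat x$. Consider an iterate $(x,s,w)$ with $\pi\in(a,b)$. Since $z^Tw\le3m\mu\le\epsilon$, Lemma 2.1 gives

$$f(x)+\pi\vartheta(x,s)\le f(\hat x)+\pi\vartheta^{\rm P}(\hat x)+\epsilon .$$

On the other hand, for $\pi'\in\{a,b\}$,

$$f(x)+\pi'\vartheta(x,s)\ge\phi_*(\pi')\ge f(\hat x)+\pi'\vartheta^{\rm P}(\hat x)-\epsilon .$$

Subtracting, we obtain

$$-\frac{2\epsilon}{b-\pi}\le\vartheta(x,s)-\vartheta^{\rm P}(\hat x)\le\frac{2\epsilon}{\pi-a}. \tag{3.6}$$

Cut $[a,b]$ at the points $a+2^{-i}(b-a)$ and $b-2^{-i}(b-a)$, for $i=1,\dots,L$. This gives $2L$ pieces. The two outer pieces have length at most $\mu/\vartheta_0$, so for them $|I|\omega\le\mu\le4\epsilon$. Every other piece $I$ lies at a distance of at least $|I|$ from both $a$ and $b$, so (3.6) gives $|I|\omega\le4\epsilon$. By (3.5), each piece contains at most $\sqrt{200\epsilon/\mu}$ long steps.

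A long step that is contained in no piece has an endpoint of some piece in its interior. There are at most $(2L+1)\mathcal N(\epsilon)$ such endpoints. The number of long steps is therefore at most

$$\big(2L\sqrt{200\epsilon/\mu}+2L+1\big)\,\mathcal N(\epsilon).$$

Since $\epsilon/\mu\ge3$, this gives (3.4). □

Combining these results gives our first main theorem.

**Theorem 3.4.** *Let A1 hold, and let a $\mu_0$-centred, $\nu_0$-feasible point be given. Consider any run from this point that satisfies A2–A3 and reaches an effective penalty parameter of at least $\nu_1$. Suppose that it uses $k$ Newton steps and $j$ magical steps, and put $\epsilon=12m(\Gamma+j)\mu_0$. Let $k_*$ and $L$ be as in Theorem 3.3, with $\mu=\mu_0$. Then*

$$k\ge\mathcal N(\epsilon)\qquad\text{and}\qquad k_*\le1+108\,L\sqrt{m(\Gamma+j)}\ \mathcal N(\epsilon).$$

**Proof.** Lemma 2.3 allows us to take $B=2(\Gamma+j)\mu_0$ in Theorem 3.1. The second inequality is (3.4), since $31\sqrt{12}<108$. □

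Algorithm 3.1 itself satisfies A2–A3. Taking $j=0$, we see that it is within a factor $O(L\sqrt{m\Gamma})$ of the best such run without magical steps, on every linear program. If one magical step is allowed per Newton step, then $j\le k$ and

$$k_*\le1+108L\sqrt{m(\Gamma+k)}\;k .$$

Thus magical steps can shorten a penalty update at most polynomially.

### 3.3 Raising the barrier parameter

The dependence on the path size disappears if the bound on the barrier targets in A3 is dropped.

**Corollary 3.5.** *Suppose that (1.1) has a finite optimal value $f^*$, and that $\chi=f^*-\phi_*(\nu_0/2)$ is finite. Put $\bar\mu=\max(\mu,\chi/m)$. Then a $\mu$-centred, $\nu_0$-feasible point can be turned into a $\mu$-centred, $\nu_1$-feasible point in*

$$O\big(\sqrt m\,[1+\log(\nu_1/\nu_0)+\log(\bar\mu/\mu)]\big)$$

*Newton steps, with barrier targets of at most $\bar\mu$.*

**Proof.** We first change the barrier parameter at fixed $\pi$, by the usual short steps. Take a barrier target that differs from the current value $\mu$ by at most $\mu/(10\sqrt m)$. Then $\|h\|\le0.25\sqrt\mu$ in the proof of Lemma 3.2. Since $\delta=0$, the vectors $D\Delta z$ and $D^{-1}\Delta w$ are orthogonal, so $\|\Delta Z\Delta w\|\le\frac12\|h\|^2\le0.04\mu$. The full step is therefore positive and centred for the new value. Hence we may pass between $\mu$ and $\bar\mu$ in $O(1+\sqrt m\log(\bar\mu/\mu))$ steps.

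At a $\bar\mu$-centred point with $\pi\ge\nu_0$, Lemma 2.1 gives $f+\pi\vartheta\le f^*+3m\bar\mu$. We also have $f+\frac12\nu_0\vartheta\ge\phi_*(\nu_0/2)$. Thus $\pi\vartheta\le8m\bar\mu$. By (3.3), Algorithm 3.1 doubles $\pi$ in at most $1+20\sqrt m$ steps. □

## 4 A folded parabola

We now build a problem with exponential path size. The construction describes a parabola by repeated folding. This idea is due to Ben-Tal and Nemirovski (2001) for the circle and to Yarotsky (2017) for the square function. It was turned into linear inequalities for the parabola by Beach, Hildebrand and Huchette (2022).

Let $d\ge6$, $N=2^d$, $N_j=N/2^j$ and $\sigma=\sum_{j=1}^dN_j^2<N^2/3$. For variables $x=(x_0,\dots,x_d)$ and $t$, and for $j=1,\dots,d$, define

$$a_j=x_j+N_jt-x_{j-1}\qquad\text{and}\qquad b_j=x_j+N_jt+x_{j-1}.$$

Let

$$G(x,t)=\sum_{j=1}^d\big[2N_jx_j+N_j^2t+4N_j(a_j^-+b_j^-)\big]\qquad\text{and}\qquad V(x_0)=\min_{x_1,\dots,x_d}G(x,1).$$

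The function $G$ is convex and positively homogeneous.

**Lemma 4.1.** *The function $V$ is convex, and the minimum that defines it is attained only at $x_j=|x_{j-1}|-N_j$, where all $a_j,b_j\ge0$. Moreover:*

*(i) $\xi^2-1\le V(\xi)\le\xi^2$ for $|\xi|\le N$.*

*(ii) Let $0\le\rho\le N/2$, and let $g$ be a convex function that equals $V(\xi)-2\rho\xi$ plus a constant on $[-N,N]$. Then $g(\xi)\le g(\rho)+1$ implies $|\xi-\rho|<3/2$.*

**Proof.** Convexity is preserved by partial minimization. Let $V_j(\xi)$ be the least sum of the terms of $G(x,1)$ with indices above $j$, given $x_j=\xi$. We show by backward induction that $V_j$ has Lipschitz constant $2N_j-2$, and that $\xi^2-1\le V_j(\xi)\le\xi^2$ for $|\xi|\le N_j$. This is clear for $V_d=0$, since $N_d=1$.

If it holds for $j$, then $\eta\mapsto2N_j\eta+V_j(\eta)$ has slopes in $[2,4N_j-2]$. The penalty terms vanish for $\eta\ge|\xi|-N_j$, and have slope at most $-4N_j$ below this value. Hence, given $x_{j-1}=\xi$, the unique best value of $x_j$ is $\eta=|\xi|-N_j$. It follows that

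$$V_{j-1}(\xi)=2N_j\eta+N_j^2+V_j(\eta)=\xi^2+V_j(\eta)-\eta^2 .$$

The first expression gives the Lipschitz constant $4N_j-2=2N_{j-1}-2$. The second gives the required bounds, because $|\xi|\le N_{j-1}$ implies $|\eta|\le N_j$. This proves (i).

By (i), $g(\rho\pm\frac32)-g(\rho)\ge\frac94-1>1$. Convexity then gives (ii). □

In the rest of the paper, we set

$$B=2(\Gamma+N)\qquad\text{and}\qquad K=36dB .$$

We refer to the $2d$ inequalities

$$4KN_ja_j\ge0\quad\text{and}\quad4KN_jb_j\ge0\qquad(j=1,\dots,d) \tag{4.1}$$

as the *folding constraints*. Their data are integers with $O(d+\log\Gamma)$ bits.

As a first use, fix $t=1$ and consider the problem

$$\text{minimize}\ \ K\sum_{j=1}^d(2N_jx_j+N_j^2)\quad\text{subject to (4.1) and }\ x_0-N\ge0. \tag{4.2}$$

By Lemma 4.1, for $\pi\ge1$, the minimum of $\phi^{\rm P}$ over $x_1,\dots,x_d$ is $KV(x_0)+\pi(x_0-N)^-$. Part (ii) then shows that any $K$-minimizer for $\pi\in[1,KN]$ satisfies

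$$|x_0-\pi/(2K)|<3/2. \tag{4.3}$$

In particular, the minimizers of $\phi^{\rm P}(\cdot\,;1)$ form a nonempty bounded set. Hence $\phi^{\rm B}(\cdot,\cdot\,;1,1)$ has a minimizer.

**Corollary 4.2.** *Start problem (4.2) from this minimizer and its multipliers. Consider a run that satisfies A2–A3 with $\mu_0=\nu_0=1$, and takes at most one magical step after each Newton step. If it has fewer than $(N-1)/6$ Newton steps, it ends with $x_0<N/2+3/2$, and is thus far from feasible.*

**Proof.** By (4.3), the path size on $[1,KN]$ satisfies $\mathcal N(K)\ge(N-1)/6$. By Lemma 2.3, all products are at most $B$, and $6mB\le K$ since $m=2d+1$. Theorem 3.1 thus shows that $\pi<KN$. Lemma 2.1 and (4.3) now give the result. □

By contrast, $\phi^{\rm P}(x;\frac12)\ge K\sum_j[N_j(|a_j|+|b_j|)-N_j^2]\ge-K\sigma$ and $f^*\le KN^2$. Corollary 3.5 therefore reaches the exact penalty parameter $2KN$ in $O(\sqrt d\,(d+\log\Gamma))$ steps, by raising $\mu$ first.

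## 5 The cost of a magical step

A magical step may be harmful even when the penalty parameter never changes. At a constraint that is nearly active, it makes both slacks of order $\mu/\nu$. By Lemma 2.3, the two products then stay small, and the multipliers can only move along a parametric path.

Let $F=KN^2$, and treat $t$ as a variable. We take the folding constraints, whose index set we denote by $\mathcal K$, together with

$$c_1=4F(1-t)\ge0\qquad\text{and}\qquad c_2=12F-8Ft-4KNx_0\ge0 .$$

Thus $m=2d+2$, and A1 holds. The problem is to

$$\text{minimize}\ \ f=\tfrac14\sum_ic_i\quad\text{subject to}\quad c\ge0. \tag{5.1}$$

All targets in this section are $\mu=\nu=1$. The starting point $v^0$ is

$$x=0,\qquad t=0,\qquad s=4Fe,\qquad y=\tfrac14e,\qquad u=\tfrac34e .$$

It is 1-feasible, and all its products lie in $[F,4F]$.

**Theorem 5.1.** *For problem (5.1), the penalty parameter $\nu=1$ is exact. Moreover:*

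*(i) Let $\tau\in(0,1)$ and $T=\log(8mF/\tau)$. Then $\lceil20mT^2\rceil$ Newton steps from $v^0$, with the constant step length $1/(20mT)$, satisfy A2 and end at a 1-feasible point with $\|p-e\|_1\le\tau$.*

*(ii) Suppose instead that a magical step is taken at $v^0$. Let it be followed by at most $N/36$ Newton steps with any step lengths satisfying A2, and by at most one further magical step after each of them. Then the final point has $z^Tw>F/20$.*

For fixed $\Gamma$ and $\tau$, the run in (i) passes the inner-iteration stopping test in $O(d^3)$ steps. The run in (ii) is still far from it, since that test requires products close to 1.

**Proof of exactness.** Direct substitution gives

$$f+\sum_{i\in\mathcal K}c_i^-=K\big[G(x,t)+\sigma t-Nx_0\big]+4F-3Ft. \tag{5.2}$$

Let $M=\min_\xi[V(\xi)-N\xi]$. By Lemma 4.1, the minimum is attained at some $\xi^*$ within $3/2$ of $N/2$, and $-N^2/4-1\le M\le-N^2/4$.

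The convex function $G(x,t)-Nx_0-Mt$ is nonnegative for $t>0$, by homogeneity. It vanishes at a point with $t=1$ and $x_0=\xi^*$. That point is a local minimizer, hence a global one, so the function is nonnegative everywhere. Therefore

$$\phi^{\rm P}(x,t;1)\ge4F+(KM+K\sigma-3F)\,t+4F\max(0,t-1).$$

The coefficient in parentheses lies in $(-4F,0)$, so the right-hand side is least at $t=1$. Equality holds at the point just mentioned, which satisfies all the constraints. Hence $\nu=1$ is exact, and

$$\phi_*(1)=F+KM+K\sigma\ge\tfrac34F+K\sigma-K. \tag{5.3}$$

**Proof of (i).** We follow the small-step argument of Monteiro, Adler and Resende (1990). Let $\alpha=1/(20mT)$. Let $g^k=p-e$ after $k$ steps, and put $S=e^Tg^0\le8mF$.

Since $\nu=\pi$, we have $\Delta z^T\Delta w=0$. Thus (3.2) gives

$$g^{k+1}=(1-\alpha)g^k+\alpha^2\Delta Z\Delta w\qquad\text{and}\qquad e^Tg^k=(1-\alpha)^kS .$$

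As long as $g^k>0$, the orthogonality of $D\Delta z$ and $D^{-1}\Delta w$ gives

$$|\Delta z_i\Delta w_i|\le\tfrac12\|h\|^2=\tfrac12\sum_l\frac{(g_l^k)^2}{p_l}\le\tfrac12(1-\alpha)^kS .$$

Hence each component of $(1-\alpha)^{-k}g^k$ changes by at most $\alpha^2S$ in one step.

There are $\lceil T/\alpha\rceil\le2T/\alpha$ steps, so the total change is at most $2T\alpha S\le0.8F$. As $g^0\ge(F-1)e$, it follows by induction that $g^k>0$ throughout. The same estimates keep the products above 1 along each step. Thus $z$ and $w$ stay positive, and A2 holds by (2.3). At the end, $\|g^k\|_1\le\exp(-T)S\le\tau$.

**Proof of (ii).** All points of the run are 1-feasible. Write

$$y_1=\tfrac14(1+\eta)\qquad\text{and}\qquad y_2=\tfrac14(1-\zeta).$$

Initially $\eta=\zeta=0$, and always $\zeta<1$. We shall show that $\zeta$ can only advance slowly, and that the gap $z^Tw$ stays large until it has advanced.

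*An identity.* By dual feasibility, $f-y^Tc$ is constant. Its value at the origin is $F(3\zeta-\eta)$. Combining this with (5.2) gives, for all $(x,t)$,

$$E_w(x,t)\overset{\rm def}{=}\sum_{i\in\mathcal K}(y_ic_i+c_i^-)=K\big[G(x,t)-\zeta Nx_0+\gamma t\big],\qquad\gamma=\sigma+N^2(\eta-2\zeta). \tag{5.4}$$

Since $u_i=1-y_i$, each term of the sum equals $y_i\max(0,c_i)+u_ic_i^-$. Thus, for any elastics with $z\ge0$,

$$0\le E_w(x,t)\le\sum_{i\in\mathcal K}\big[y_i(c_i+s_i)+u_is_i\big]. \tag{5.5}$$

Taking $t=1$ and minimizing over $x_1,\dots,x_d$, we find that

$$V(\xi)-\zeta N\xi+\gamma\ge0\quad\text{for all }\xi. \tag{5.6}$$

As $V(0)\le0$, this implies $\gamma\ge0$, that is,

$$\eta\ge2\zeta-\sigma/N^2>2\zeta-\tfrac13. \tag{5.7}$$

*Bounds on the products.* The folding constraints vanish at the origin, so the first magical step sets both slacks of each of them to 2. It also gives $s_1\le2$, and hence $(c_1+s_1)y_1\le F+\frac12$.

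Apply Lemma 2.3 to the rest of the run, which has at most $N$ magical steps. The $4d$ products belonging to $\mathcal K$ never exceed $B$, and

$$F(1-t)(1+\eta)=c_1y_1\le F+B\le\tfrac{10}9F .$$

Together with (5.7), this shows that

$$\zeta\ge\tfrac12\quad\text{implies}\quad t>\tfrac13. \tag{5.8}$$

*The progress in one step.* Consider a Newton step that ends with $\zeta^+\ge\frac12$. By (5.5) and Lemma 2.2, both $E_{w^+}(x^+,t^+)$ and $E_w(x^+,t^+)$ are at most

$$4d(1+2B)\le K/3 .$$

Let $\xi=x_0^+/t^+$. By (5.8) and homogeneity, both functions are at most $K$ at $(x^+/t^+,1)$. It follows from (5.4) and (5.6) that $\xi$ minimizes $V(\cdot)-\zeta'N(\cdot)$ to within 1, both for $\zeta'=\zeta$ and for $\zeta'=\zeta^+$. By convexity, it does so for every $\zeta'$ between them.

Lemma 4.1(ii) gives $|\xi-\zeta'N/2|<3/2$ for every such $\zeta'$ in $[0,1]$. This cannot hold for both $\zeta'=\zeta^+$ and $\zeta'=\zeta^+-6/N$, and both values lie in $[0,1]$. Therefore $\zeta^+<\zeta+6/N$.

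By induction, $\zeta<\frac12+6k/N$ after $k$ Newton steps. Hence $\zeta<\frac23$ at the end of the run.

*The gap.* We have $z^Tw=\phi^{\rm S}-(f-y^Tc)\ge\phi_*(1)-F(3\zeta-\eta)$. By (5.7), $F(3\zeta-\eta)\le F\zeta+K\sigma$. Using (5.3), we conclude that

$$z^Tw\ge F\big(\tfrac34-\zeta\big)-K>\frac F{12}-\frac F{N^2}>\frac F{20}. \qquad\square$$

## 6 Conclusions and alternatives

We have counted the cost of two moves in a linesearch interior-point ℓ₁-penalty method for linear programs. Under A2–A3, a penalty update costs as much as tracing an approximate parametric solution path, up to the factor in Theorem 3.4. A magical step cannot reduce this cost more than polynomially. It can, however, force the iteration onto an exponentially long path that it would otherwise have avoided.

Both effects come from products that are too small for the distance still to be travelled. This suggests raising $\mu$ along with $\nu$, as in Corollary 3.5. It also suggests withholding magical steps while $z^Tw$ is much larger than $m\mu$. Theorems 3.1 and 3.3 for Newton steps use only that $z$ and $\vartheta$ are affine. They therefore carry over to the ℓ∞ formulation with a single elastic variable, with $2m$ replaced by the number of slacks.

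Our lower bounds have limits that should be stated.

- They assume a dual feasible starting point and multipliers updated along the Newton direction. They do not cover the trust-region inner iteration of Gould et al. (2003), which projects its multipliers.
- They assume that each Newton step keeps the slacks positive before any magical step is taken. They therefore do not cover the fully implicit algorithm of Gould et al. (2003, §6.2), whose primal step need not do so.
- In Theorem 5.1, the magical step is taken at a particular starting point, where many constraints are active.

Whether the fully implicit algorithm can also be exponentially slow on linear programs remains open.
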